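# Generic and Exceptional Loss Bounds for Bayesian Sequence Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence is drawn from an unknown member of a countable class, and actions are chosen according to a Bayes mixture. For every bounded loss, the expected total loss in $n$ steps is known to exceed that of the informed predictor by $O(\sqrt n)$. We fix the class and determine for which losses this bound can be improved. For almost every loss matrix the excess stays bounded. The matrices for which it grows with exponent at least $\beta$ form a set of Hausdorff codimension at least $2\beta$. One class of two product measures attains this value for all $\beta$ at once, against every predictor. More generally, a covering condition characterizes which growth exponents a class can impose simultaneously on a given family of nondegenerate losses. In an explicit computable example, the exponent at cost threshold $\theta$ is exactly $\frac12-\frac1{\tau(\theta)}$, where $\tau(\theta)$ is the irrationality exponent of $\theta$. We also treat arbitrary action spaces, and show that for almost every loss the actual excess loss has exponent at most $\frac14$, which is sharp.

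## 1 Introduction

**Setup.** A predictor observes symbols $x_1,x_2,\dots$ drawn from a distribution $\mu$. Before seeing $x_t$ it chooses an action $y_t$, for which it pays $\ell_{x_ty_t}\in[0,1]$. It knows only that $\mu$ lies in a countable class $\mathcal M$, and it acts optimally for a Bayes mixture $\xi$ in which $\mu$ has weight $w_\mu$. Let $L_n$ be the expected total loss of the predictor that knows $\mu$. Hutter [1, Thm. 2] bounded the expected excess loss, or *regret*, of the mixture predictor by

$$R_n\le 2D_n+2\sqrt{L_nD_n},\qquad D_n\le\ln w_\mu^{-1}.$$

If the loss matrix has positive entries, then $L_n$ is of order $n$ and the bound is $O(\sqrt n)$, as is the earlier bound of Merhav and Feder [3].

The mixture does not depend on the loss, so one mixture serves all losses at once. The examples showing that the bound is tight [2] fix a loss and build a class for it. They leave open how many losses a single class can make difficult. We show that these losses are always very few, and we determine how large the set of them can be.

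**Contents.** Section 2 introduces *slabs*, the sets of losses that nearly tie at a given distribution. Section 3 proves that the regret is bounded for almost every loss and bounds the dimension of the exceptions. Section 4 states the matching lower bounds, which are our main results, compares them with earlier work, and gives examples. Their proofs are in Section 5. Section 6 treats arbitrary action spaces, and Section 7 treats actual instead of expected losses. Section 8 concludes.

## 2 Preliminaries

**Mixtures.** The alphabet is $\mathcal X=\{0,\dots,N-1\}$ with $N\ge2$, and $\Delta$ is the simplex of distributions on $\mathcal X$. The mixture is $\xi=\sum_{\nu\in\mathcal M}w_\nu\nu$, with positive weights summing to one. We write $\mu_t,\xi_t\in\Delta$ for the vectors of conditional probabilities of the next symbol given $x_{<t}$. The symbols $\mathbf E$ and $\mathbf P$ refer to $\mu$. Put

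$$a_t=\|\mu_t-\xi_t\|_1,\qquad h_t=\sum_x\big(\sqrt{\mu_t(x)}-\sqrt{\xi_t(x)}\big)^2,\qquad D_n=\mathbf E\ln\frac{\mu(x_{1:n})}{\xi(x_{1:n})}.$$

From [1, Thm. 1] we use

$$\sum_{t\le n}\mathbf E a_t^2\le 2D_n,\qquad \sum_{t\le n}\mathbf E h_t\le D_n,\qquad D_n\le\ln w_\mu^{-1}.\tag{1}$$

**Losses and regret.** Except in Section 6, the actions are $0,\dots,K-1$ with $K\ge2$. A loss is a matrix $\ell\in\mathcal L=[0,1]^{N\times K}$ with columns $\ell_y$. For $p\in\Delta$ let

$$U(p)=\min_y p\cdot\ell_y,\qquad r(p,y)=p\cdot\ell_y-U(p).$$

The predictors $\Lambda_\xi$ and $\Lambda_\mu$ choose actions $y_t^\xi$ and $y_t^\mu$ that are optimal at $\xi_t$ and $\mu_t$. Ties may be broken by any rule that is measurable in $\ell$. The instantaneous regret, the total regret and the *regret exponent* are

$$r_t=r(\mu_t,y_t^\xi),\qquad R_n(\ell)=\sum_{t\le n}\mathbf E r_t,\qquad \alpha(\ell)=\limsup_{n\to\infty}\frac{\ln(1+R_n(\ell))}{\ln n}.$$

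The bound of [1] gives $\alpha(\ell)\le\frac12$.

**Margins and slabs.** The *margin* $g_\ell(p)$ is the second smallest of the numbers $p\cdot\ell_y$ minus the smallest, counted with multiplicity. It satisfies

$$|g_\ell(p)-g_{\ell'}(p')|\le\|p-p'\|_1+2\|\ell-\ell'\|_\infty.\tag{2}$$

The *slab* of width $\varepsilon$ at $p$ is $S(p,\varepsilon)=\{\ell:g_\ell(p)\le\varepsilon\}$. Its volume satisfies

$$\operatorname{vol}S(p,\varepsilon)\le NK\varepsilon.\tag{3}$$

To see this, pick $x$ with $p_x\ge1/N$, and fix all entries of $\ell$ except $\ell_{xy}$. The condition that $y$ is second best, with margin at most $\varepsilon$, confines $\ell_{xy}$ to an interval of length $N\varepsilon$. Now sum over $y$.

The *slab dimension* $\operatorname{sdim}\mathcal E$ of a set $\mathcal E\subseteq\mathcal L$ is the infimum of all $s>0$ for which $\mathcal E$ has countable covers by slabs $S(p_i,\varepsilon_i)$, $\varepsilon_i>0$, with $\sum_i\varepsilon_i^s$ arbitrarily small. A slab lies within $O(\varepsilon)$ of at most $K^2$ hyperplanes, so $O(\varepsilon^{1-NK})$ cubes of side $\varepsilon$ cover it. The Hausdorff dimension therefore satisfies

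$$\dim_H\mathcal E\le NK-1+\operatorname{sdim}\mathcal E.\tag{4}$$

**Regular losses.** We call $\ell$ *regular* if any two distinct actions that are both optimal at some $p$ have different losses at some $x$ with $p_x>0$. Every matrix with distinct entries in each row is regular, and so is the error loss. Regularity is needed only for the lower bounds.

## 3 Upper Bounds

**Theorem 1 (Large regret is exceptional).** *Fix any class, any weights and any $\mu\in\mathcal M$.*

*(i) Let $0\le s\le1$, and let $\sigma$ be a probability measure on $\mathcal L$ with $\sigma(S(p,\varepsilon))\le C\varepsilon^s$ for all $p$ and $\varepsilon$. Then*
$$\int R_n\,d\sigma\le C\,n^{(1-s)/2}(2D_n)^{(1+s)/2}.$$

*(ii) $\int R_\infty(\ell)\,d\ell\le2NK\ln w_\mu^{-1}$. In particular, $R_\infty(\ell)<\infty$ for almost every $\ell$.*

*(iii) $\operatorname{sdim}\{\ell:\alpha(\ell)\ge\beta\}\le1-2\beta$ for $0<\beta\le\frac12$.*

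**Proof.** Let $v=\ell_{y_t^\xi}-\ell_{y_t^\mu}$. Since $\xi_t\cdot v\le0$, we have $r_t=\mu_t\cdot v\le(\mu_t-\xi_t)\cdot v\le a_t$, as in [1, Thm. 4]. If the two actions differ, then $g_\ell(\mu_t)\le r_t$. Hence

$$y_t^\xi\ne y_t^\mu\ \Rightarrow\ \ell\in S(\mu_t,a_t),\qquad\quad r_t\le a_t\,\mathbf 1[\ell\in S(\mu_t,a_t)].\tag{5}$$

Integration gives $\int R_n\,d\sigma\le C\sum_{t\le n}\mathbf Ea_t^{1+s}$. Jensen's inequality and (1) yield (i), and (ii) follows from (i) and (3).

For (iii), fix $0<\beta'<\beta$ and $1-2\beta'<s<1$. For $n=2^j$ let $\mathcal E_j=\{\ell:R_n(\ell)\ge n^{\beta'}\}$. Since $R_n$ is nondecreasing, a loss with $\alpha(\ell)\ge\beta$ lies in infinitely many $\mathcal E_j$. We cover $\mathcal E_j$ by a random choice of slabs.

Divide $\mathcal L$ into $n^{NK}$ cubes of side $1/n$, and pick one point of $\mathcal E_j$ from each cube that meets it. Put $\lambda=n^{-\beta'}(NK\ln n+1)$. Select each history $x_{<t}$ with $t\le n$ independently, with probability $\min\{1,\lambda\mu(x_{<t})a_t\}$.

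By (5), a picked point $\ell$ lies in none of the selected slabs $S(\mu_t,a_t)$ with probability at most $e^{-\lambda R_n(\ell)}\le n^{-NK}/e$. So all picked points are covered with probability at least $1-1/e$. In that case, by (2), the enlarged slabs $S(\mu_t,a_t+2/n)$ cover $\mathcal E_j$.

The expected sum of the $s$-th powers of the enlarged widths is at most

$$\lambda\sum_{t\le n}\mathbf E(a_t+2/n)^{1+s}\le\lambda\,n^{(1-s)/2}(4D_n+8/n)^{(1+s)/2}.$$

By Markov's inequality, some selection covers $\mathcal E_j$ with at most twice this sum. These bounds are summable over $j$, because $\beta'>(1-s)/2$. Taking tails of the series shows $\operatorname{sdim}\{\alpha\ge\beta\}\le s$. Finally let $\beta'\uparrow\beta$ and $s\downarrow1-2\beta$. $\square$

For a binary alphabet, (ii) is close to classical facts. The regret averaged over all cost thresholds is half the squared error [5], and Solomonoff [4] bounded the total squared error. Inequality (5) is also the usual starting point for plug-in classifiers under a margin condition [6]. That approach fixes the loss and restricts the source. A linear margin condition gives $R_n=O(n^{1/3})$ in our setting. Theorem 1 makes no assumption on the source.

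## 4 Lower Bounds

**Setup.** A *pair* is a class $\{\mu,\nu\}$ of two product measures with weights $w_\mu=\frac14$ and $w_\nu=\frac34$. As before, $R_n$ and $\alpha$ refer to $\Lambda_\xi$ in environment $\mu$.

To cover all other predictors, let $R_n^*(\ell)$ be the infimum, over causal and possibly randomized predictors, of the regret under $\mu$ plus the regret under $\nu$. These predictors may know both the pair and the loss. Let $\alpha^*(\ell)$ be the exponent of $R_n^*(\ell)$. Every predictor then has exponent at least $\alpha^*(\ell)$ in one of the two environments.

Our first result says that Theorem 1(iii) is the only constraint on how large the exponents can be.

**Theorem 2 (Attainable exponents).** *Let $f$ be any function from the regular losses to $[0,\frac12]$. The following are equivalent.*

*(i) For some class, some weights and some $\mu$ in the class, $\alpha(\ell)\ge f(\ell)$ for all regular $\ell$.*

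*(ii) $\operatorname{sdim}\{\ell:f(\ell)\ge\beta\}\le1-2\beta$ for all $0<\beta\le\frac12$.*

*(iii) For some pair, $\alpha(\ell)\ge f(\ell)$ and $\alpha^*(\ell)\ge f(\ell)$ for all regular $\ell$.*

Exponents do not separate bounded from slowly growing regret. The next result does, and it is a converse to Theorem 1(i) with $s=1$.

**Theorem 3 (Bounded or unbounded regret).** *For a nonempty compact set $\mathcal E$ of regular losses, exactly one of the following holds.*

*(i) $\mathcal E$ carries a probability measure $\sigma$ with $\sigma(S(p,\varepsilon))\le C\varepsilon$ for some $C$ and all $p,\varepsilon$. In this case, for every mixture and every $\mu\in\mathcal M$, the regret is bounded for $\sigma$-almost every loss.*

*(ii) For some pair, $R_\infty(\ell)=R^*_\infty(\ell)=\infty$ for every $\ell\in\mathcal E$.*

**Corollary 4 (Size of the exceptional set).**

*(i) Let $\mathcal E$ be a nonempty set of regular losses with $\operatorname{sdim}\mathcal E\le1$. The maximum of $\inf_{\ell\in\mathcal E}\alpha(\ell)$ over all classes, weights and environments is $\frac12(1-\operatorname{sdim}\mathcal E)$.*

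*(ii) Always $\dim_H\{\alpha\ge\beta\}\le NK-2\beta$. For every $N$ and $K$ there is a single pair with*
$$\dim_H\{\alpha\ge\beta\}=\dim_H\{\alpha^*\ge\beta\}=NK-2\beta\qquad\text{for all }0<\beta\le\tfrac12.$$

A single loss with a tie somewhere in $\Delta$ has slab dimension zero. So each regular loss of this kind has exponent $\frac12$ in some class, although each class has bounded regret for almost every loss.

**Earlier bounds.** The lower bounds of [2, Sec. 5] concern the error loss. The constant regret available for mixable losses [7] relies on curvature, which finite loss matrices lack. U-calibration [8] also evaluates one forecaster against all bounded losses, but it measures the worst loss rather than the set of bad ones. We know of no earlier description of that set.

Two of our tools are borrowed. The bound for arbitrary predictors uses Le Cam's two-point method [9]. Slab covers are analogues of the tube covers of Carbery, Soria and Vargas [10] and of the tube dimension in [11]. In that literature too, a measure with bounded marginals obstructs small covers.

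**Threshold losses.** Let $N=K=2$ and $0<\theta<1$. The *threshold loss* has $\ell_{00}=\ell_{11}=0$, $\ell_{01}=\theta$ and $\ell_{10}=1-\theta$. It is regular. If we identify $p\in\Delta$ with the probability of the symbol $1$, its margin is $|p-\theta|$. Slabs thus become intervals, and slab dimension becomes Hausdorff dimension.

The *irrationality exponent* $\tau(\theta)\in[2,\infty]$ is the supremum of all $\tau$ for which $|\theta-a/b|<b^{-\tau}$ has integer solutions with $b$ arbitrarily large. It equals $2$ for almost all $\theta$, and it is infinite for rationals and Liouville numbers. By the Jarník–Besicovitch theorem [12], the set $\{\theta:\tau(\theta)\ge\tau\}$ has Hausdorff dimension $2/\tau$ in every interval, for $2\le\tau\le\infty$.

**Theorem 5 (Thresholds).**

*(i) A set of thresholds has unbounded regret throughout, for some mixture and environment, if and only if it is Lebesgue null.*

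*(ii) If $\theta$ is Martin-Löf random, then $R_\infty(\theta)<\infty$ whenever $\xi$ and $\mu$ are computable. Otherwise some computable pair has $R_\infty(\theta)=R_\infty^*(\theta)=\infty$.*

*(iii) There is a computable pair such that, for every $\theta\in(0,1)$,*
$$\alpha(\theta)=\alpha^*(\theta)=\frac12-\frac1{\tau(\theta)}.$$

The Liouville numbers are comeager. So in (iii) the regret is bounded for almost every threshold, while the exponent is $\frac12$ for the topologically generic one.

**Gambles.** For larger alphabets the shape of a set of losses matters as well as its size. Let $K=2$, $\ell_{x0}=\frac12$ and $\ell_{x1}=\frac12(1+v_x)$, so that the predictor declines or accepts a gamble $v$. Consider all $v$ without zero coordinates such that $\sum_xv_x=\frac12$ and $\sum_xv_x^2=1$. The largest exponent that one class can impose on all these gambles is

$$\tfrac12\ \text{ for }N=2,\qquad\tfrac14\ \text{ for }N=3,\qquad0\ \text{ for }N\ge4.$$

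For $N\ge4$, almost every such gamble even has bounded regret.

To prove this, write $v=\frac1{2N}\mathbf 1+\varrho\omega$, where $\omega\perp\mathbf 1$ is a unit vector and $\varrho^2=1-\frac1{4N}$. With $q=p-\mathbf 1/N$, the margin is $\frac12|\frac1{2N}+\varrho\,q\cdot\omega|$. A slab of width $\varepsilon\le\frac1{8N}$ can meet the family only if $\|q\|_2\ge\frac1{4N}$. It then cuts the sphere of vectors $\omega$ between two parallel hyperplanes at distance $O(\varepsilon)$.

- For $N\ge4$ the sphere has dimension at least two, so such a band has measure $O(\varepsilon)$. Theorem 1(i) applies with $s=1$.
- For $N=3$ the sphere is a circle and the band has measure $O(\sqrt\varepsilon)$, so the slab dimension is at least $\frac12$. The choice $q=-\omega_0/(6\varrho)$ gives a point $p\in\Delta$ with margin $(1-\omega_0\cdot\omega)/12$. Hence $O(\varepsilon^{-1/2})$ slabs of width $\varepsilon$ cover the circle, and the slab dimension equals $\frac12$.
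- For $N=2$ there are two gambles, each with a tie, so the slab dimension is $0$.

Corollary 4(i) gives the exponents in the last two cases.

## 5 Lower Bound Proofs

**Main steps.** We first show that a small margin forces regret at one of two nearby distributions. We then turn any suitable list of slabs into a pair. The theorems follow by choosing the list.

For $p\in\Delta$ and $x\in\mathcal X$, let $e_x$ be the unit vector and put $u(p,x)=p_x(e_x-p)$. The coordinates of $u=u(p,x)$ are $u_{x'}=p_{x'}(\mathbf 1[x'=x]-p_x)$. It follows that $p+zu\in\Delta$ for $|z|\le1$, and that

$$|u_{x'}|\le p_{x'},\qquad\|u\|_1\le\tfrac12,\qquad\sum_{x':\,p_{x'}>0}u_{x'}^2/p_{x'}=p_x(1-p_x).\tag{6}$$

**Lemma 6 (Two nearby distributions).** *For every compact set $\mathcal E$ of regular losses there is $\kappa\in(0,1]$ with the following property. If $\ell\in\mathcal E$ and $g_\ell(p)\le\kappa$, then for some $x$, with $u=u(p,x)$,*

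$$r(p+zu,y)+r(p-zu,y)\ge\kappa z-2g_\ell(p)\qquad\text{for all }y\text{ and all }z\in[0,1].$$

**Proof.** Let $y_1,y_2$ be the best and second best actions at $p$. Put $v=\ell_{y_2}-\ell_{y_1}$ and $g=g_\ell(p)=p\cdot v$. There is $\kappa\in(0,1]$ such that $g\le\kappa$ implies $\max_xp_x|v_x|\ge\kappa$. Otherwise a convergent sequence of counterexamples $(\ell,p)$ would have a limit that contradicts regularity.

For the maximizing $x$ we have $|u\cdot v|\ge\kappa-g$. Use $y_1$ at one of the points $p\pm zu$ and $y_2$ at the other, in the better order. This gives

$$U(p+zu)+U(p-zu)\le2U(p)+g-z(\kappa-g).$$

The losses of any action $y$ at the two points add up to $2p\cdot\ell_y\ge2U(p)$. Subtracting proves the claim. $\square$

**The pair of a schedule.** A *schedule* is a sequence $(p_i,\delta_i)_{i\ge1}$ with $p_i\in\Delta$, $\delta_i\ge0$ and $\sum_i\delta_i^2\le\frac1{50}$. Finite lists are padded with entries that have $\delta_i=0$.

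Divide time into blocks of length $N$, and index the steps of each block by $x\in\mathcal X$. At step $x$ of block $i$ set

$$\mu_t=p_i+\delta_iu(p_i,x),\qquad\nu_t=p_i-\delta_iu(p_i,x).$$

This defines a pair. Its regret is governed by the sums

$$T_m(\ell,c)=\sum_{i\le m}\delta_i\,\mathbf 1[g_\ell(p_i)\le c\delta_i].$$

**Lemma 7 (Regret of a schedule).** *Let $\mathcal E$ and $\kappa$ be as in Lemma 6, and put $c=\kappa/40$. For every schedule, every $\ell\in\mathcal E$ and every $m$, both $R_{Nm}(\ell)$ and $R^*_{Nm}(\ell)$ lie in the interval*

$$\big[\,c\,T_m(\ell,c),\ 2N\,T_m(\ell,2)\,\big].$$

*Moreover, there is an event $G$ with $\mathbf P(G)\ge\frac12$ on which every block $i$ with $g_\ell(p_i)\le c\delta_i$ contains a step with $r_t\ge2c\delta_i$.*

**Proof.** The ratio $Z_t=\nu(x_{1:t})/\mu(x_{1:t})$ is a $\mu$-martingale with mean one. By (6) and $\delta_i\le\frac15$, at step $x$ of block $i$,

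$$\sum_{x'}\frac{(\nu_t(x')-\mu_t(x'))^2}{\mu_t(x')}\le\frac{4\delta_i^2p_{i,x}}{1-\delta_i}\le5\delta_i^2p_{i,x}.$$

Hence $\mathbf EZ_t^2\le\exp(5\sum_i\delta_i^2)\le e^{1/10}<\frac98$. By Kolmogorov's maximal inequality, the event $G=\{Z_t\ge\frac12\text{ for all }t\}$ has probability at least $\frac12$.

Consider an entry $(p,\delta)$ with $g_\ell(p)\le c\delta$. Let $t$ be the step of its block whose direction $u$ is supplied by Lemma 6. For an action $y$ put $\varphi(z)=r(p+zu,y)$, which is convex and nonnegative. Lemma 6 gives

$$\varphi(\delta/5)+\varphi(-\delta/5)\ge6c\delta,\qquad\varphi(\delta)+\varphi(-\delta)\ge38c\delta.$$

*The mixture predictor.* On $G$, the posterior weight of $\nu$ is $3Z_{t-1}/(1+3Z_{t-1})\ge\frac35$. So $\xi_t=p+z_0u$ with $-\delta\le z_0\le-\delta/5$. For $y=y_t^\xi$ we have $\varphi(z_0)=0$, and thus $\varphi$ is nondecreasing on $[z_0,\delta]$. Therefore $r_t=\varphi(\delta)\ge3c\delta$ on $G$, and $\mathbf Er_t\ge c\delta$.

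*An arbitrary predictor.* Let $y$ be its action at time $t$. Its expected regrets at this step under $\mu$ and $\nu$ add up to

$$\mathbf E[\varphi(\delta)+Z_{t-1}\varphi(-\delta)]\ge\tfrac12\,\mathbf P(G)\cdot38c\delta\ge c\delta.$$

Summing over blocks proves the lower bounds.

For the upper bound, note that in any block $\xi_t$ lies between $\mu_t$ and $\nu_t$. By (6), $a_t\le\delta$ and $\|\mu_t-p\|_1\le\delta/2$. Then (5) and (2) give $r_t\le\delta\,\mathbf 1[g_\ell(p)\le2\delta]$. The same holds in environment $\nu$, so $\Lambda_\xi$ also witnesses the upper bound on $R^*_{Nm}$. $\square$

When a single regular loss is fixed below, $c$ denotes the constant for $\mathcal E=\{\ell\}$.

**Proof of Theorem 2.** Clearly (iii) implies (i), and (i) implies (ii) by Theorem 1(iii). Assume (ii).

List the rational pairs $(\beta,s)$ with $0<\beta\le\frac12$ and $1-2\beta<s<1$ as $(\beta_j,s_j)_{j\ge1}$, each one infinitely often. For each $j$, cover $\{f\ge\beta_j\}$ by slabs whose widths satisfy $\sum\varepsilon^{s_j}\le2^{-j}/50$. For each slab $S(p,\varepsilon)$ of the $j$-th cover, put $\delta=\varepsilon\ln(1/\varepsilon)$ and make $\lfloor\varepsilon^{s_j}/\delta^2\rfloor$ entries $(p,\delta)$.

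The squares $\delta^2$ of all entries sum to at most $\frac1{50}$. We can therefore sort the entries by decreasing $\delta$ and obtain a schedule. All entries of size at least $\delta$ are among its first $\lceil\delta^{-2}\rceil$.

Let $f(\ell)\ge\beta$, with $(\beta,s)$ in the list. Then $\ell$ lies in slabs of arbitrarily small width $\varepsilon$ that belong to covers with $s_j=s$. For small $\varepsilon$ we have $\varepsilon\le c\delta$. So at time $n=N\lceil\delta^{-2}\rceil=\varepsilon^{-2+o(1)}$, Lemma 7 gives

$$\min\{R_n(\ell),R_n^*(\ell)\}\ge c\,(\varepsilon^s/\delta-\delta)=\varepsilon^{s-1+o(1)}.$$

Both exponents are thus at least $(1-s)/2$. Let $\beta\uparrow f(\ell)$ and $s\downarrow1-2\beta$. $\square$

**Proof of Theorem 3.** The second sentence of (i) follows from Theorem 1(i), and it excludes (ii). Suppose that no measure as in (i) exists. Let $\kappa$ and $c$ be the constants for $\mathcal E$, and fix $B\ge5/\kappa$.

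*A weighted cover.* For $p\in\Delta$ and $0<\varepsilon<1/B$, define the continuous function

$$\psi_{p,\varepsilon}(\ell)=\varepsilon^{-1}\min\big\{1,\max\{0,\,2-g_\ell(p)/\varepsilon\}\big\}.$$

Some finite convex combination of these functions exceeds $B$ everywhere on $\mathcal E$. If not, the Hahn–Banach theorem separates their convex hull from the open convex set $\{F\in C(\mathcal E):\min F>B\}$. The separating functional is positive, so it normalizes to a probability measure $\sigma$ with $\int\psi_{p,\varepsilon}\,d\sigma\le B$. This gives $\sigma(S(p,\varepsilon))\le B\varepsilon$ for $\varepsilon<1/B$. The same bound is trivial for larger $\varepsilon$, a contradiction.

We thus have finitely many $p_i$, $\varepsilon_i<1/B$ and $\lambda_i>0$, with $\sum_i\lambda_i=1$, such that

$$\sum_i\frac{\lambda_i}{\varepsilon_i}\,\mathbf 1[g_\ell(p_i)\le2\varepsilon_i]>B\qquad\text{for all }\ell\in\mathcal E.\tag{7}$$

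*Thin slabs.* Put $z_i=5\varepsilon_i/\kappa\le1$, and consider the $N$ segments $\{p_i+zu(p_i,x):|z|\le z_i\}$. Each has length at most $z_i$ in $\|\cdot\|_1$. If $\ell\in\mathcal E$ and $g_\ell(p_i)\le2\varepsilon_i$, then by Lemma 6 one of these segments has no action that is optimal at both ends. So $g_\ell$ vanishes somewhere on it.

For small $\delta>0$, choose a set $P_i$ that is $c\delta$-dense in the union of the $N$ segments, with $|P_i|\le C'\varepsilon_i/\delta$, where $C'=10N/(\kappa c)$. By (2), each such $\ell$ has $g_\ell(p)\le c\delta$ for some $p\in P_i$.

For every $i$ and every $p\in P_i$, make $\lceil\lambda_i/(B\varepsilon_i\delta)\rceil$ entries $(p,\delta)$. For small $\delta$ the rounding costs at most a factor of two, so this finite list has $\sum\delta^2\le2C'/B$. By (7), it adds at least $1$ to $T_m(\ell,c)$ for every $\ell\in\mathcal E$.

Concatenating the lists for $B=100C'2^j$, $j\ge1$, gives a schedule with $T_m(\ell,c)\to\infty$ on $\mathcal E$. Lemma 7 yields (ii). $\square$

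**Proof of Corollary 4.** For (i), apply Theorem 2 to functions that are constant on $\mathcal E$ and zero elsewhere.

The upper bound in (ii) follows from Theorem 1(iii) and (4). It holds for $\alpha^*$ too, since $\alpha^*$ is at most the larger of the exponents of $\Lambda_\xi$ under $\mu$ and $\nu$.

For the lower bound, let $\mathcal O$ be the set of interior points of $\mathcal L$ with distinct entries in each row such that $\ell_{00}<\ell_{01}<\frac12$, $\ell_{11}<\ell_{10}<\frac12$, and all other entries of rows $0$ and $1$ exceed $\frac12$. This is a nonempty open set of regular losses. Put

$$\theta(\ell)=\frac{\ell_{01}-\ell_{00}}{\ell_{01}-\ell_{00}+\ell_{10}-\ell_{11}}.$$

At the point $p=(1-\theta',\theta',0,\dots,0)$, a loss in $\mathcal O$ has margin at most $|\theta'-\theta(\ell)|$. Let $f(\ell)=\frac12-1/\tau(\theta(\ell))$ on $\mathcal O$, and $f=0$ elsewhere. Covers of thresholds by intervals give covers of losses by slabs. So $\operatorname{sdim}\{f\ge\beta\}\le1-2\beta$ by the Jarník–Besicovitch theorem, and Theorem 2 supplies a pair with $\alpha,\alpha^*\ge f$.

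Locally, $\theta(\ell)$ is one coordinate of a smooth chart. In that chart, $\{f\ge\beta\}$ contains the product of an $(NK-1)$-dimensional cube with a nonempty set of dimension $1-2\beta$. Its dimension is therefore at least $NK-2\beta$. $\square$

**Proof of Theorem 5(i) and (ii).** Define

$$F(\theta)=\sum_t\mathbf E\big[a_t\,\mathbf 1[\,|\mu_t(1)-\theta|<2a_t]\big].$$

By (5) and (1), $R_\infty\le F$ and $\int_0^1F\le8\ln w_\mu^{-1}$. This proves necessity in (i). If $\mu$ and $\xi$ are computable, then $F$ is lower semicomputable. An integrable lower semicomputable function is finite at every Martin-Löf random point [13], which proves the first claim of (ii).

Conversely, a null set has a cover by intervals $I_i\subseteq[0,1]$ with $\sum_i|I_i|<\infty$ that covers each of its points infinitely often. Choose $\delta_i>0$ with $\delta_i/|I_i|\to\infty$ and $\sum_i\delta_i\le\frac1{100}$. Enter the midpoint of $I_i$ with size $\delta_i$ exactly $\lceil1/\delta_i\rceil$ times. This is a schedule. For a given $\theta$, every late interval containing $\theta$ adds at least $1$ to $T_m(\theta,c)$, so Lemma 7 applies.

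If $\theta$ is not Martin-Löf random, a test supplies a computable sequence of rational intervals of arbitrarily small total length, infinitely many of which contain $\theta$. Take $\delta_i=|I_i|/c'$ with a fixed positive rational $c'\le c$. The resulting schedule is computable. $\square$

**Proof of Theorem 5(iii).** The schedule consists of levels $k=1,2,\dots$ At level $k$, for each reduced fraction $a/b\in(0,1)$, make

$$\Big\lfloor\frac{4^k}{100\,k^3b^2}\Big\rfloor\quad\text{entries }(a/b,\,2^{-k}).$$

Only denominators $b\le2^k$ occur, and $\sum_{b=2}^{2^k}1/b\le k$. So level $k$ has at most $4^k/(100k^2)$ entries, and we have a schedule. The fraction $\frac12$ alone has $\lfloor4^k/(400k^3)\rfloor$ entries. Hence level $k$ ends at time $4^{k(1+o(1))}$.

Let $2<\tau'<\tau(\theta)$. Take a solution of $|\theta-a/b|<b^{-\tau'}$ with $b$ large, and let $k$ be maximal with $c2^{-k}\ge b^{-\tau'}$. The reduced form of $a/b$ adds at least

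$$2^k/(100k^3b^2)-1=2^{k(1-2/\tau'-o(1))}$$

to $T_m(\theta,c)$ at level $k$. By Lemma 7, both exponents are at least $\frac12-1/\tau'$.

Now let $\tau(\theta)<\tau'<\infty$. Every fraction within $2^{1-k}$ of $\theta$ has denominator at least a constant times $2^{k/\tau'}$. Distinct fractions with denominators in $[B,2B)$ are at least $1/(4B^2)$ apart, so at most $1+16B^22^{-k}$ of them are this close to $\theta$. At level $k$ they add at most $2^k/B^2+16$ to $T_m(\theta,2)$. Summing over the at most $k$ dyadic ranges, level $k$ adds $O(k2^{k(1-2/\tau')})$. By Lemma 7, both exponents are at most $\frac12-1/\tau'$. $\square$

## 6 Arbitrary Action Spaces

The bound of [1] allows any action space, and then there is no Lebesgue measure on losses. It suffices, however, to vary the *stakes* attached to the outcomes. Fix any loss with values in $[0,1]$. For $\gamma\in[0,1]^N$ consider the loss $\gamma_x\ell_{xy}$, assuming as in [1] that optimal actions exist. Here we use the Hellinger bound in (1). The idea that random perturbation smooths a concave Bayes risk is familiar from perturbed-leader algorithms [14].

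**Theorem 8 (Generic stakes).** *For every such loss, every mixture and every $\mu\in\mathcal M$,*

$$\int R_\infty(\gamma)\,d\gamma\le24N\ln w_\mu^{-1},\qquad\dim_H\{\gamma:\alpha(\gamma)\ge\beta\}\le N-2\beta\quad(0<\beta\le\tfrac12).$$

The dimension bound is sharp. For the error loss on the symbols $0$ and $1$, the stakes produce a multiple of the threshold loss with $\theta=\gamma_0/(\gamma_0+\gamma_1)$, and Theorem 5(iii) applies.

**Proof.** Extend $U(v)=\inf_yv\cdot\ell_y$ to $v\in\mathbb R^N$. It is concave, with slope in $[0,1]$ in each coordinate. Put $J(v,z)=2U(v)-U(v+z)-U(v-z)\ge0$.

Fix a history. Write $q=\xi_t$ and $d=\mu_t-\xi_t$, and multiply vectors coordinatewise. If $y$ is optimal at $v$, then $(v+z)\cdot\ell_y\le2U(v)-U(v-z)$. Therefore

$$r_t(\gamma)\le\bar r_t(\gamma):=J(\gamma q,\gamma d).$$

*A local majorant.* Let $0\le\eta\le1$ and $b_x=|d_x|+\eta q_x$. We claim that $\|\gamma-\gamma'\|_\infty\le\eta$ implies

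$$\bar r_t(\gamma)\le F(\gamma'):=\frac2N\sum_xJ(\gamma'q,Nb_xe_x).\tag{8}$$

Let $\ell'$ be a supergradient of $U$ at $\gamma'q$, and put $W(z)=U(\gamma'q)+\ell'\cdot z-U(\gamma'q+z)$. This function is convex, nonnegative and zero at $0$. With $z_0=(\gamma-\gamma')q$,

$$\bar r_t(\gamma)=W(z_0+\gamma d)+W(z_0-\gamma d)-2W(z_0).$$

The first two arguments $z$ satisfy $|z_x|\le b_x$. By convexity, each of them has

$$W(z)\le\frac1N\sum_xW(Nz_xe_x)\le\frac1N\sum_x\big[W(Nb_xe_x)+W(-Nb_xe_x)\big]=\tfrac12F(\gamma').$$

This proves (8).

*Its integral.* For a concave function on $\mathbb R$ with slopes in $[0,1]$, the second difference with step $b$ has absolute value at most $b$, and its integral has absolute value at most $b^2$. Integrating the $x$-th term of $F$ first over $\gamma'_x$ gives

$$\int F\le2\sum_x\min\{b_x,\,Nb_x^2/q_x\}.$$

Let $h_{t,x}$ be the $x$-th summand of $h_t$. Then $d_x^2\le2h_{t,x}(2q_x+|d_x|)$. If $|d_x|\le q_x$, this gives $b_x^2/q_x\le12h_{t,x}+2\eta^2q_x$. Otherwise it gives $b_x\le2|d_x|\le12h_{t,x}$. Hence

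$$\int F\le24Nh_t+4N\eta^2.\tag{9}$$

Taking $\eta=0$ and using (1) proves the first claim.

*Dimension.* The function $\bar R_n=\sum_{t\le n}\mathbf E\bar r_t$ is continuous in $\gamma$. So the set $\mathcal E$ on which its exponent is at least $\beta$ is Borel, and it contains $\{\alpha\ge\beta\}$. Suppose that $\dim_H\mathcal E>N-s$ for some $0<s<2\beta$. By Frostman's lemma [15], $\mathcal E$ carries a probability measure $\sigma$ that gives every ball of radius $\eta$ mass $O(\eta^{N-s})$.

If $h_t=0$, then $\bar r_t=0$. Otherwise take $\eta=\sqrt{h_t}/2$ and average (8) over the admissible $\gamma'\in[0,1]^N$, which have volume at least $\eta^N$. Fubini's theorem and (9) give

$$\int\bar r_t\,d\sigma=O\Big(\eta^{-s}\int F\Big)=O(h_t^{1-s/2}).$$

By Jensen's inequality and (1), $\int\bar R_n\,d\sigma=O(n^{s/2})$. The Borel–Cantelli lemma along $n=2^j$ shows that the exponent is at most $s/2<\beta$ for $\sigma$-almost every $\gamma$. This contradicts $\sigma(\mathcal E)=1$. $\square$

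## 7 Actual Losses

The outlook of [1] asks for bounds on actual losses. We return to finitely many actions and put

$$\hat R_n=\sum_{t\le n}\big(\ell_{x_ty_t^\xi}-\ell_{x_ty_t^\mu}\big).$$

This can be unbounded even when its mean is bounded, because the two predictors may disagree often at almost no expected cost.

**Theorem 9 (Actual excess loss).**

*(i) For every mixture and every $\mu\in\mathcal M$, for almost every loss matrix, $\hat R_n=O(n^{1/4}\ln n)$ with probability $1$. The same holds for almost every threshold.*

*(ii) For the pair of Theorem 5(iii) and almost every $\theta$, with probability at least $\frac12$ we have $\limsup_n|\hat R_n|/n^\beta=\infty$ for all $\beta<\frac14$.*

**Proof.** For almost every loss, $\sum_tr_t<\infty$ with probability $1$. So it suffices to study the martingale $M_n=\hat R_n-\sum_{t\le n}r_t$.

(i) By (5), $\mathbf EM_n^2\le V_n(\ell):=\sum_{t\le n}\mathbf P[\ell\in S(\mu_t,a_t)]$. By (3) and (1), $\int V_n\,d\ell\le NK\sqrt{2nD_n}$. Hence $\sum_jV_{2^j}(\ell)/(j^22^{j/2})<\infty$ for almost every $\ell$. By Kolmogorov's inequality, the $j$-th term bounds the probability that $\max_{n\le2^j}|M_n|>j2^{j/4}$. The Borel–Cantelli lemma finishes the proof. For thresholds, replace (3) by the length $2\varepsilon$ of an interval.

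(ii) We may assume $\tau(\theta)=2$. By Dirichlet's theorem, for each integer $Q$ there is a fraction with $b\le Q$ and $|\theta-a/b|\le1/(bQ)$. Since $\tau(\theta)=2$, it has $b\ge Q^{1-o(1)}$. So for every large $k$, some fraction with $b\le2^{k(1/2+o(1))}$ lies within $c2^{-k}$ of $\theta$. It has $2^{k(1-o(1))}$ entries at level $k$.

On the event $G$ of Lemma 7, each of these blocks contains a step at which the two predictors disagree. At such a step, $\hat R_n$ changes by $\pm(x_t-\theta)$, and the conditional variance tends to $\theta(1-\theta)$ as $k\to\infty$. On $G$, the predictable quadratic variation therefore satisfies $\langle M\rangle_n\ge n^{1/2-o(1)}$, with a deterministic $o(1)$.

Fix $0<\beta<\frac14$ and $C>0$, and let $\zeta$ be the first $n$ with $|M_n|>Cn^\beta$. Then

$$n^{1/2-o(1)}\,\mathbf P(G,\ \zeta=\infty)\le\mathbf E\langle M\rangle_{n\wedge\zeta}=\mathbf EM_{n\wedge\zeta}^2\le(Cn^\beta+2)^2.$$

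Letting $n\to\infty$ gives $\mathbf P(G,\ \zeta=\infty)=0$. Now let $C\to\infty$ and $\beta\uparrow\frac14$ along sequences. $\square$

Almost every matrix has positive entries. For almost every matrix, then, the ratio of the actual total losses of $\Lambda_\xi$ and $\Lambda_\mu$ is $1+O(n^{-3/4}\ln n)$ with probability $1$.

## 8 Conclusions

**Generalization.** The upper bounds use only (1). They therefore hold for Solomonoff's normalized prior in every computable environment. The dimension bounds need only $D_n=n^{o(1)}$, which also covers the smooth parametric classes of [2]. The lower bounds on $R^*_n$ apply to every predictor, so no other choice of prior avoids them.

**Outlook.** Our pairs are independent but not identically distributed, and we have not determined which exceptional sets occur for stationary sources. Theorem 2 ignores subpolynomial factors. For Solomonoff's prior, the proof of Theorem 5(ii) gives bounded regret in all computable environments when $\theta$ is random relative to the halting problem. It also shows that Martin-Löf randomness is necessary. We do not know the exact condition.

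**Summary.** For a fixed class, the square-root term in the loss bound can be dropped for almost every loss, at the price of a loss-dependent constant. The losses with regret exponent at least $\beta$ have slab dimension at most $1-2\beta$. For regular losses this is the only restriction, and classes of two product measures attain it against all predictors.
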